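# How Much Exploration Does Prefill Remove? Matching Bounds for One-Decision and Sequential Latent Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi et al. (2026) prove that a learner searching $N$ latent modes needs $\Omega((N-C)\varepsilon^{-2}\log(1/\alpha))$ online episodes, even when it knows $C$ anchor modes exactly. Their theorem allows no prior data on the other modes and covers a single decision. We remove both restrictions. Each mode may carry any number of prefill samples, and the counts define a *prefill radius* through one scalar equation. For one decision, this radius is the minimax accuracy up to universal constants, for all counts, budgets and $\alpha\le1/4$. For multi-stage MDPs with unknown transitions, the squared minimax accuracy is of the order of the sum of the squared stage radii plus one pooled term that carries the confidence level. The sequential lower bound always holds, and the upper bound matches it once the radius is below an inverse squared logarithm. Past a threshold, the online cost falls exponentially in the amount of prefill, and the threshold grows linearly with the horizon.

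## 1 Introduction

A frozen generative policy can be steered by choosing its latent input. Qi et al. (2026) restrict this choice to a few flow-reversed *anchors*. Their Theorem 1 concerns one decision among $N$ modes, of which $C$ are anchors. If some anchor is $\varepsilon/2$-optimal, then $O(C\varepsilon^{-2}\log(C/\alpha))$ episodes find an $\varepsilon$-optimal mode with probability $1-\alpha$. Correctness over all modes costs $\Omega((N-C)\varepsilon^{-2}\log(1/\alpha))$ episodes, even if an anchor is optimal and all anchor laws are known.

That theorem treats each mode as either known or unobserved. A replay buffer usually lies between these extremes, since base-policy rollouts and demonstrations cover the modes unevenly. A task also involves many decisions, and prefill errors can accumulate across them. We therefore ask: *given any prefill counts and any online budget, what accuracy can be guaranteed?*

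**Contributions.**

- **A complete answer for one decision.** We determine the minimax accuracy up to universal constants for every prefill vector. We also extend the zero-bias lower bound of Qi et al. to prefill outside the anchor set (Theorem 1).
- **A composition law for sequential problems.** Stage radii add in squares, and the confidence level is paid for once (Theorem 2). The bounds match up to universal constants when the radius is $O(1/L^2)$, where $L$ is logarithmic in the budget and the number of unknown pairs.
- **Explicit regimes.** For uniform prefill, the online cost passes through four regimes (Corollary 1).

## 2 Related Work

**Identification without prefill.** Median elimination (Even-Dar et al., 2006) and the lower bound of Mannor and Tsitsiklis (2004) give the one-decision rate $\Theta(N\varepsilon^{-2}\log(1/\alpha))$. Removing the $\log C$ from the bound of Qi et al. is therefore classical. For episodic MDPs with per-step rewards in $[0,1]$, the lower bound is $\Omega(H^3SA\varepsilon^{-2}\log(1/\alpha))$ (Domingues et al., 2021). Zhang et al. (2025) match it up to logarithms at every accuracy. Zamir et al. (2026) match it up to constants when $\varepsilon\le 1/(S\log^2(eHSA))$ and $\alpha\ge e^{-SAH}$. Our sequential upper bound builds on ideas from these two papers.

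**Learning with offline data.** Agrawal et al. (2023) study best-arm identification with offline samples as $\alpha\to0$. Cheung and Lyu (2024) bound bandit regret with offline data up to logarithms. Xie et al. (2021), Wagenmaker and Pacchiano (2023) and Wu et al. (2026) analyze hybrid offline and online reinforcement learning. To our knowledge, no earlier result determines the minimax accuracy up to constants for arbitrary counts. The logarithms matter here, because a constant-factor change in accuracy can change the required online budget by a power of $N$.

## 3 Value Learning from Prefilled Blocks

We define the model and the radius, describe the sequential learner, and then state the guarantees. Throughout, $\alpha\in(0,1/4]$ and $\ell=\log(1/\alpha)$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

### 3.1 Prefilled latent MDPs

An $H$-stage latent MDP has finite disjoint state sets $\mathcal S_1=\{s_1\},\dots,\mathcal S_{H+1}$, with finitely many modes at each nonterminal state. A state–mode pair $x$ at stage $h$ produces an outcome $(R,S')\sim P_x$ in $[0,1]\times\mathcal S_{h+1}$. We assume $V^\star(s)\le1$ at every state. Write $Z_V=R+V(S')$, write $P_xf$ and $\operatorname{Var}_xf$ for the mean and variance of a function of the outcome, and let $d^\pi(x)$ be the probability that $\pi$ visits $x$.

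The unknown pairs at stage $h$ form a set $\mathcal X_h$. Put $\mathcal X=\bigcup_h\mathcal X_h$ and $U=|\mathcal X|\ge1$. Each $x\in\mathcal X$ comes with a fixed number $m_x\ge0$ of independent *prefill* draws from $P_x$. The laws of all other pairs, such as fully known anchors, are given exactly.

The learner then runs $n\ge0$ episodes from $s_1$. It is *$(\varepsilon,\alpha)$-correct* on a class if, on every member, its output $\hat\pi$ satisfies $V^\star(s_1)-V^{\hat\pi}(s_1)\le\varepsilon$ with probability at least $1-\alpha$. We consider the infimum of the attainable $\varepsilon$ in two settings.

- $\varepsilon^\star_{\rm one}$ refers to the model of Qi et al.: one decision among $N\ge2$ Bernoulli modes, with a single mode as output.
- $\varepsilon^\star_{\rm seq}$ refers to all $H$-stage MDPs with the given stagewise counts. The states and known pairs are arbitrary, and the output may be a mixture of policies.

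### 3.2 The prefill radius

For $\mathcal Y\subseteq\mathcal X$, define

$$
\Phi_\beta(\mathcal Y;r)=\sum_{x\in\mathcal Y}\log\!\Big(1+\frac{e^{-m_xr^2}}{\beta}\Big),\qquad
\varrho_\beta(\mathcal Y)=\inf\{r\ge0:\Phi_\beta(\mathcal Y;r)\le1+nr^2\},
$$

with $\inf\emptyset=\infty$. Informally, $\Phi_\beta$ is the information still missing at accuracy $r$, and $nr^2$ is what the online episodes supply. The sequential radius is given by

$$
\bar\varrho^{\,2}=\varrho_\alpha(\mathcal X)^2+\sum_{h=1}^H\varrho_{1/4}(\mathcal X_h)^2 .
$$

### 3.3 Blocks, indices and action selection

Set

$$
K=n+1,\qquad L=\log(3UK),\qquad \eta=2\bar\varrho,\qquad \theta_0=\tfrac1{40},\qquad b_{\min}=\lceil\ell+L\rceil,
$$

and let $\Theta=\{\eta,2\eta,4\eta,\dots\}\cap(0,\theta_0]$. The learner below is used when $\eta L\le c_0$, for a small universal constant $c_0$. Otherwise its guarantee is trivial.

The samples of $x\in\mathcal X$ are split into disjoint *blocks* of sizes $b_{x,j}=2^j\max\{m_x,b_{\min}\}$, for $0\le j\le\log_2K$. If $m_x\ge b_{\min}$, block $0$ is the prefill. Otherwise the prefill is discarded. All remaining blocks are filled in order by online samples. The most recently completed block is *in force*.

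For a block of size $b$ with empirical law $\hat P$, define

$$
I(V)=\min_{\theta\in\Theta}\Big\{\hat PZ_V+\theta\operatorname{Var}_{\hat P}Z_V+\frac{g_b(\theta)}{\theta b}\Big\},\qquad
g_b(\theta)=18\Big(\omega_b+\log\frac\theta\eta\Big),
$$

where $\omega_b=\ell$ if $b<\ell/\eta^2$ and $\omega_b=1$ otherwise. The index is monotone in $V$ for $[0,1]$-valued $V$. Indeed, the derivative of the braced expression in the $i$th sampled value $z_i$ is $(1+2\theta(z_i-\bar z))/b\ge0$.

> **Algorithm 1.** For $k=1,\dots,K$:
>
> 1. **Plan.** Put $V_k=0$ on $\mathcal S_{H+1}$ and work backward. For a known pair, set $Q_k(x)=\min\{1,P_xZ_{V_k}\}$. For an unknown pair, set $Q_k(x)=\min\{1,I(V_k)\}$ using the block in force, or $Q_k(x)=1$ if there is none. Let $V_k(s)$ be the largest $Q_k$-value at $s$, and let $\pi_k$ be greedy.
> 2. **Collect.** If $k\le n$, run $\pi_k$ for one episode and update the blocks.
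>
> Output the uniform mixture of $\pi_1,\dots,\pi_K$.

### 3.4 The prefill radius determines the attainable accuracy

We summarize the results here. Appendices A and B contain the formal statements and proofs.

**One Decision: The search cost decays exponentially in the prefill.**

**Theorem 1 (Arbitrary prefill).** For all counts and all $n$,

$$
\varepsilon^\star_{\rm one}\asymp\min\{1,\varrho_\alpha(\mathcal X)\}.
$$

Now suppose the anchors are known exactly and $\varepsilon\le1/8$. On an instance whose optimal mode is an anchor, every $(\varepsilon,\alpha)$-correct learner draws in expectation at least

$$
\frac1{600\,\varepsilon^2}\Big[\sum_{j\text{ outside}}\log\big(1+\alpha^{-1}e^{-m_j(42\varepsilon)^2}\big)-\alpha\Big]
$$

online samples from outside modes.

Taking $m_j=0$ gives the order of the lower bound of Qi et al. With prefill, their argument gives a bound of the form $\sum_j(c\ell/\varepsilon^2-m_j)_+$, which vanishes once every $m_j\ge c\ell/\varepsilon^2$. Theorem 1 shows that a cost persists beyond that point. For example, take $\alpha=1/4$, $C\le N/2$ and $m_j\le(\log N)/(2(42\varepsilon)^2)$. For large $N$, the learner still needs $\Omega(\sqrt N/\varepsilon^2)$ online samples. The formal statement is Theorem 3.

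**Many Decisions: Stage radii add in squares.**

**Theorem 2 (Sequential composition).** For all $H$, all counts and all $n$,

$$
\min\{1,\bar\varrho\}\ \lesssim\ \varepsilon^\star_{\rm seq}\ \lesssim\ \bar\varrho+\bar\varrho^{\,2}L^2 .
$$

In particular, $\varepsilon^\star_{\rm seq}\asymp\bar\varrho$ whenever $\bar\varrho\le L^{-2}$.

The numbers of states and known pairs do not appear. The formal statement is Theorem 4.

Suppose each stage has $u$ unknown pairs with $m$ prefill samples each, and let $H\ge\ell$. Where the bounds match, Corollary 1 gives the following online costs for accuracy $\varepsilon$.

| Prefill per pair | Online episodes |
|---|---|
| $m\ll\ell/\varepsilon^2$ | $\Theta(Hu\ell/\varepsilon^2)$ |
| $\ell/\varepsilon^2\ll m\ll H/\varepsilon^2$ | $\Theta(Hu/\varepsilon^2)$ |
| $H/\varepsilon^2\ll m\ll H\log(2u)/\varepsilon^2$ | $(Hu/\varepsilon^2)\,e^{-\Theta(m\varepsilon^2/H)}$ |
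| $m\gg H\log(2u)/\varepsilon^2$ | $0$ |

For comparison, take no prefill, $U=HSA$, and per-step rewards in $[0,1]$ rescaled by $1/H$. In the original units, Theorem 2 gives $O(H^3SA\ell/\varepsilon^2)$ episodes whenever $\varepsilon\le H/L^2$. This avoids the factor $1/(SH)$ in the accuracy range of Zamir et al. (2026), with a mixture as output.

## 4 Conclusion

One scalar equation describes the worst-case value of prefill for a single decision, and its solutions compose in squares across stages. Over a long horizon, a buffer large enough to settle each decision in isolation can still leave an online cost linear in the number of unknown pairs.

**Future work.** We do not know whether the term $\bar\varrho^{\,2}L^2$ can be removed, or whether a single deterministic policy attains the sequential bound. Our results assume unbiased prefill with fixed counts. The sequential lower bound is a worst case over MDP structures, so a particular structure may be easier.

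## References

- A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT, 2017.
- S. Agrawal, S. Juneja, K. Shanmugam, A. S. Suggala. Optimal best-arm identification in bandits with access to offline data. arXiv, 2023.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- W. C. Cheung, L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. ICML, 2024.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
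- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- S. Mannor, J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR, 2004.
- C. Qi et al. Sample-efficient reinforcement learning for policy improvement via flow-reversed action anchors. arXiv, October 2026.
- M. Simchowitz, K. Jamieson, B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
- A. Wagenmaker, A. Pacchiano. Leveraging offline data in online reinforcement learning. ICML, 2023.
- Z. Wu, R. Zheng, J. Zuo, Z. Xu, F. Kong. A unified algorithmic framework for hybrid reinforcement learning in tabular MDPs with shifted transition dynamics. arXiv:2607.25207, 2026.
- T. Xie, N. Jiang, H. Wang, C. Xiong, Y. Bai. Policy finetuning: Bridging sample-efficient offline and online reinforcement learning. NeurIPS, 2021.
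- G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026.
- Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, revised 2025.
- Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.

## A One-Decision Search Cost under Arbitrary Prefill

### A.1 Technical lemmas

We use two published facts.

- **Median elimination** (Even-Dar et al., 2006, Theorem 10). Given $k$ Bernoulli arms, $\varepsilon\le1$ and $\beta\le1/2$, it returns an $\varepsilon$-optimal arm with probability at least $1-\beta$. It uses a deterministic number $O(k\varepsilon^{-2}\log(1/\beta))$ of samples.
- **Change of measure** (Kaufmann et al., 2016, Lemma 1). Consider an adaptive sampling rule with a bounded number of draws, $T_i$ of them from source $i$. Let the source laws be $p_i$ under $\mathbb P$ and $p_i'$ under $\mathbb P'$. Every event $B$ of the transcript satisfies $\operatorname{kl}(\mathbb P(B),\mathbb P'(B))\le\sum_i\mathbb E[T_i]\,D_{\rm KL}(p_i\|p_i')$.

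**Lemma 1 (Counting).** Let $\beta\le1/4$ and $2\varrho_\beta(\mathcal Y)\le r<\infty$. Then

$$
\#\{x\in\mathcal Y:m_xr^2<\log(1/\beta)\}\le\frac{2nr^2}{\log(1/\beta)},\qquad
\sum_{x\in\mathcal Y}e^{-m_xr^2}\le1+nr^2 .
$$

*Proof.* By monotonicity, $\Phi_\beta(\mathcal Y;r/2)\le1+nr^2/4$. Each of the $k$ counted pairs contributes at least

$$
\phi:=\log(1+\beta^{-3/4})\ge\max\{\tfrac43,\tfrac34\log(1/\beta)\}.
$$

If $k\ge1$, then $nr^2/4\ge k(\phi-1)\ge k\phi/4$, which gives the first bound. The second follows from $\Phi_\beta(\mathcal Y;r)\le1+nr^2$ and the inequality $\log(1+4y)\ge y$ on $[0,1]$. ∎

**Lemma 2 (Search with prefill).** Under $\mathbb P_0$, let every source $j\in\mathcal Y$ have law $p$. Under $\mathbb P_j$, source $j$ alone is changed to $q$. Assume that both relative entropies between $p$ and $q$ are at most $\kappa>0$.

A learner receives $m_j$ prefill draws from each $j$ and takes a bounded number of further draws adaptively, $N_j$ of them from $j$. Suppose that, for every $i\in\mathcal Y\cup\{0\}$, it outputs $i$ with $\mathbb P_i$-probability at least $1-\beta$, where $\beta\le1/3$. Then

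$$
\Phi_\beta(\mathcal Y;\sqrt{40\kappa})\le\beta+13\kappa\sum_{j\in\mathcal Y}\mathbb E_0N_j .
$$

*Proof.* Fix $j$. Put $\lambda=\log(1/\beta)$, $u=\kappa m_j$, $v=\kappa\mathbb E_0N_j$ and $a_j=\mathbb P_0(\text{output }j)$. Since $\sum_ja_j\le\beta$, it suffices to show that

$$
\log(1+e^{\lambda-40u})\le a_j+13v .
$$

Suppose first that $u\le\lambda/10$. Change of measure for the event $\{\text{output }j\}$ gives

$$
u+v\ge(1-2\beta)\log\frac{1-\beta}\beta\ge\frac\lambda5 .
$$

Hence $13v\ge1.3\lambda\ge\log(1+e^\lambda)$.

Now suppose that $u>\lambda/10$, so that $u>1/10$. Let $B=\{\text{output }j\}\cup\{N_j>1/\kappa\}$. Stop the learner when it requests an online draw that would make $N_j$ exceed $1/\kappa$. The stopped run determines $B$ and uses at most $m_j+1/\kappa$ draws from $j$. Since $\mathbb P_j(B)\ge2/3$, change of measure in the reverse direction yields

$$
\tfrac23\log\frac1{\mathbb P_0(B)}-\log2\le\operatorname{kl}(\mathbb P_j(B),\mathbb P_0(B))\le u+1 .
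$$

Thus $\mathbb P_0(B)\ge e^{-27u}\ge e^{\lambda-40u}$. Markov's inequality gives $\mathbb P_0(B)\le a_j+v$, which completes the proof. ∎

We will also use the following bound, valid for $\delta\le1/4$:

$$
\operatorname{kl}(\tfrac12\pm\delta,\tfrac12\mp\delta)=2\delta\log\frac{1+2\delta}{1-2\delta}\le11\delta^2 . \tag{1}
$$

### A.2 Main result on one-decision accuracy

**Theorem 3 (Minimax accuracy and zero-bias separation).** Fix $N\ge2$ and arbitrary prefill counts, with $m_j=\infty$ for known modes. Write $\varrho=\varrho_\alpha(\mathcal X)$.

*a.* **Upper bound.** There is an $(O(\varrho),\alpha)$-correct learner that uses at most $n$ episodes and returns a single mode.

*b.* **Lower bound.** $\varepsilon^\star_{\rm one}\ge\min\{1/8,\varrho/42\}$.

*c.* **Zero-bias separation.** Suppose modes $1,\dots,C$ are known, $\mathcal X=\{C+1,\dots,N\}$ with $C\ge1$, and $\varepsilon\le1/8$. Consider the base instance $\mu_1=1/2$, $\mu_j=1/2-2\varepsilon$ for $j\ne1$. On it, every $(\varepsilon,\alpha)$-correct learner satisfies

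$$
\sum_{j>C}\mathbb E N_j\ge\frac{\Phi_\alpha(\mathcal X;42\varepsilon)-\alpha}{600\,\varepsilon^2}.
$$

**Proof of part *a*.** Assume $r:=2\varrho<\infty$. Call a mode *weak* if $m_jr^2<\ell$ and *strong* otherwise. Let $k=1+\lfloor nr^2/\ell\rfloor$. Form a shortlist consisting of all weak modes and the $k$ strong modes with the largest prefill means. Use true means for known modes, and take all strong modes if there are fewer than $k$.

By Hoeffding's inequality, a strong mode is overestimated by more than $2r$ with probability at most $e^{-8m_jr^2}\le\alpha^7e^{-m_jr^2}$. By Lemma 1, the expected number of such modes is at most

$$
\alpha^7(1+nr^2)\le\alpha^7(1+\ell)k\le\alpha^6k .
$$

Fix an optimal mode. With probability at least $1-\alpha^6-\alpha^8$, fewer than $k$ strong modes are overestimated by more than $2r$, and the optimal mode, if strong, is underestimated by at most $2r$.

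On this event the shortlist contains a $4r$-optimal mode. Indeed, if the optimal mode is omitted, then $k$ strong modes have estimates at least as large as its own. One of them is overestimated by at most $2r$.

If the shortlist is a singleton, return it. Otherwise there is a weak mode or $k\ge2$. In either case $nr^2\ge\ell/2$, so Lemma 1 bounds the size of the shortlist by $5nr^2/\ell$. Run median elimination on it with failure probability $\alpha/2$ and accuracy a large universal multiple of $r$. This takes at most $n$ episodes.

**Proof of part *c*.** For $j>C$, define an alternative instance by raising $\mu_j$ to $1/2+2\varepsilon$. Mode $1$ is the only $\varepsilon$-optimal mode in the base instance, and mode $j$ is the only one in alternative $j$. Apply Lemma 2, reading every anchor output as $0$. By (1) we may take $\kappa=44\varepsilon^2$. The claim follows because $40\kappa\le(42\varepsilon)^2$ and $13\kappa\le600\varepsilon^2$.

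**Proof of part *b*.** Relabel the modes so that mode $1$ has the largest count. Use the same base instance, with one alternative for each $j\in\mathcal X\setminus\{1\}$. If some $\varepsilon\le1/8$ is attainable, then

$$
\Phi_\alpha(\mathcal X;\sqrt{40\kappa})\le2\,\Phi_\alpha(\mathcal X\setminus\{1\};\sqrt{40\kappa})\le2\alpha+26\kappa n\le1+40\kappa n .
$$

Hence $\varrho\le42\varepsilon$. ∎

## B Sequential Search Cost under Arbitrary Prefill

For the upper bound we assume $\eta L\le c_0$, so that $b_{\min}\le\ell/\eta^2$. Put $r_h=2\varrho_{1/4}(\mathcal X_h)$. Sums involving $r_h$ run over stages with $\mathcal X_h\ne\emptyset$. Then $\sum_hr_h^2\le\eta^2$, and Lemma 1 gives

$$
\#\{x:m_x<\ell/\eta^2\}\le\frac{2n\eta^2}\ell,\qquad
\#\{x\in\mathcal X_h:m_x<r_h^{-2}\}\le2nr_h^2,\qquad
\sum_{x\in\mathcal X_h}e^{-m_xr_h^2}\le1+nr_h^2 . \tag{2}
$$

Each pair has at most $\min\{2L,K\}$ blocks. We draw all blocks independently in advance and reveal their entries as pairs are visited. This does not change the law of the interaction.

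For a pair $x$ at state $s$, write $\Delta(x)=V^\star(s)-Q^\star(x)$ and $\sigma_x^2=\operatorname{Var}_xZ_{V^\star}$. Abbreviate $d_k=d^{\pi_k}$.

### B.1 Technical lemmas

**Lemma 3 (Variance and block deviations).**

*a.* Every policy satisfies $\sum_xd^\pi(x)\sigma_x^2\le3$.

*b.* Fix a block of size $b$ at $x$, a number $\theta\in(0,\theta_0]$, and a function $f$ such that $X=f-P_xf$ satisfies $|X|\le2$. Define

$$
\zeta(f,\theta)=\theta b\,\big(\hat PX+2\theta\hat PX^2-5\theta\operatorname{Var}_xf\big)_+ .
$$

Then $\mathbb P(\zeta(f,\theta)>t)\le e^{-t}$ for all $t\ge0$.

*Proof.* Since $R^2+2RV^\star(S')\le3R$,

$$
\sigma_x^2\le3P_xR+\big[P_x(V^\star)^2-V^\star(s)^2\big]+2\Delta(x).
$$

Sum against $d^\pi$. The bracket telescopes to a nonpositive number. The other terms sum to $3V^\pi(s_1)+2(V^\star(s_1)-V^\pi(s_1))\le3$.

For part *b*, put $Y=\theta X+2\theta^2X^2$, so that $|Y|\le\frac32\theta|X|\le1$. Then $\mathbb Ee^Y\le1+\mathbb EY+\mathbb EY^2\le\exp(5\theta^2\operatorname{Var}_xf)$. Multiply over the block and apply Markov's inequality. ∎

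Individual indices may underestimate. The next lemma shows that their combined effect at $s_1$ is small, without a union bound over pairs.

**Lemma 4 (Approximate optimism).** With probability at least $1-\alpha/4$,

$$
D_0:=\max_{k\le K}\big(V^\star(s_1)-V_k(s_1)\big)_+\lesssim\eta .
$$

*Proof.* **Step 1: a lower envelope.** Fix a deterministic optimal policy, with occupancy $d^\star$. Define $\underline V$ backward, starting from zero on $\mathcal S_{H+1}$. If $x$ is the optimal pair at $s$, set

$$
\underline V(s)=
\begin{cases}
P_xZ_{\underline V}&\text{if $x$ is known},\\
\min\{V^\star(s),\min_jI_{x,j}(\underline V)\}&\text{otherwise},
\end{cases}
$$

where $I_{x,j}$ is the index of block $j$. By monotonicity, $0\le\underline V\le\min\{V^\star,V_k\}$ for every $k$. At the successors of $x$, the function $\underline V$ depends only on blocks at later stages.

Let $u_x=(P_xZ_{\underline V}-\min_jI_{x,j}(\underline V))_+$, with $u_x=0$ for known pairs. Put

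$$
\tau_x^2=\operatorname{Var}_xZ_{\underline V},\qquad
\mathcal D=\sum_xd^\star(x)u_x,\qquad
\mathcal T=\sum_xd^\star(x)\tau_x^2 .
$$

The function $D=V^\star-\underline V\in[0,1]$ satisfies $D(s)\le P_xD+u_x$. This gives $D_0\le\mathcal D$, and also

$$
\operatorname{Var}_xD\le P_xD^2-D(s)^2+2u_x .
$$

Telescoping and Lemma 3*a* now yield

$$
\mathcal T\le6+4\mathcal D . \tag{3}
$$

**Step 2: one block.** Condition on the later stages. Fix a block of size $b$ and $\theta\in\Theta$. Let $X_i$ be the sampled values of $Z_{\underline V}-P_xZ_{\underline V}$, with average $\bar X$, and set $\xi_i=-2\theta X_i-\theta^2X_i^2$.

Let $u_{b,\theta}\ge0$ be the amount by which the corresponding term of the index falls below $P_xZ_{\underline V}$. It is zero if $\bar X\ge0$. If $\bar X<0$, then $\bar X-\theta\bar X^2\ge2\bar X$. In both cases,

$$
u_{b,\theta}\le\frac{\big(\sum_i\xi_i-g_b(\theta)\big)_+}{\theta b}.
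$$

We have $|\xi_i|\le1$, $\mathbb E\xi_i=-\theta^2\tau_x^2$ and $\mathbb E\xi_i^2\le9\theta^2\tau_x^2$. Hence $\mathbb Ee^{\xi_i/9}\le1$, and $\mathbb P(\sum_i\xi_i>a)\le e^{-a/9}$.

If $\tau_x=0$, there is no shortfall. Otherwise put $v=b\theta^2\tau_x^2$. When $v\le1$, use $\mathbb Ee^{\lambda\xi_i}\le\exp(e^\lambda\mathbb E\xi_i^2)$ with $e^\lambda=e/v$. This gives $\mathbb P(\sum_i\xi_i>a)\le e^{9e}(v/e)^a$. Since $g_b\ge18$, the two estimates combine to

$$
\mathbb P(u_{b,\theta}>t)\le q_{b,\theta}\,e^{-\theta bt/9},\qquad
q_{b,\theta}\lesssim\min\{1,v^2\}\,e^{-2\omega_b}(\eta/\theta)^2 .
$$

Block sizes double, so $\sum_b\min\{v,1/v\}\le4$. Also $\sum_{\theta\in\Theta}\eta^2/\theta\le2\eta$. Using $1/(\theta b)=\theta\tau_x^2/v$, we obtain

$$
\sum_{b,\theta}\frac{q_{b,\theta}}{\theta b}\lesssim\eta\tau_x^2,\qquad
\sum_{b<\ell/\eta^2,\ \theta}\frac{q_{b,\theta}}{\theta b}\lesssim\alpha^2\eta\tau_x^2 . \tag{4}
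$$

**Step 3: summing over pairs.** By (4), $\mathbb E\mathcal D\lesssim\eta\,\mathbb E\mathcal T$. For small $c_0$, (3) then gives $\mathbb E\mathcal T\le12$.

Write $u_x\le u_x'+u_x''$, where $u_x'$ is the largest shortfall among blocks with $b<\ell/\eta^2$ and $u_x''$ is the largest among the rest. By (4) and Markov's inequality, $\sum_xd^\star(x)u_x'\lesssim\eta$ with probability at least $1-\alpha/8$.

For $u_x''$, put $\lambda=\ell/(18\eta)$. Every relevant block has $\lambda\le\theta b/18$. Conditionally on the later stages,

$$
\mathbb Ee^{\lambda u_x''}\le1+18\lambda\sum_{b,\theta}\frac{q_{b,\theta}}{\theta b}\le e^{c\lambda\eta\tau_x^2}
$$

for a universal $c$. Apply Jensen's inequality with $d^\star(x)\le1$. Then integrate out the stage-1 blocks, the stage-2 blocks, and so on. The result is

$$
\mathbb E\exp\Big(\lambda\sum_xd^\star(x)\big(u_x''-c\eta\tau_x^2\big)\Big)\le1 .
$$

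Thus $\sum_xd^\star(x)u_x''\le c\eta\mathcal T+\lambda^{-1}\log(8/\alpha)$ with probability at least $1-\alpha/8$. On both events, (3) gives $\mathcal D\lesssim\eta(1+\mathcal D)$. For small $c_0$, it follows that $\mathcal D\lesssim\eta$. ∎

**Lemma 5 (Self-bounding).** Define

$$
W_k=V_k-V^\star,\qquad e_k(x)=Q_k(x)-P_xZ_{V_k},\qquad E_k=\sum_xd_k(x)e_k(x)_+ ,
$$

and let $G_k=V^\star(s_1)-V^{\pi_k}(s_1)$. Then

$$
G_k\le E_k+D_0,\qquad \sum_xd_k(x)\operatorname{Var}_xW_k\le4E_k+2D_0 .
$$

*Proof.* Telescoping gives $\sum_xd_k(x)e_k(x)=V_k(s_1)-V^{\pi_k}(s_1)\ge G_k-D_0$. Therefore

$$
G_k+\sum_xd_k(x)e_k(x)_-\le E_k+D_0 .
$$

For the greedy pair $x$ at $s$, we have $W_k(s)-P_xW_k=e_k(x)-\Delta(x)$. Since $|W_k|\le1$,

$$
\operatorname{Var}_xW_k\le P_xW_k^2-W_k(s)^2+2|e_k(x)|+2\Delta(x).
$$

Sum against $d_k$, and use $\sum_xd_k(x)\Delta(x)=G_k$ together with the previous inequality. ∎

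For a block $B$ of size $b$ at pair $x$, let $M_B$ be the sum of $d_k(x)$ over the $k\le K$ for which $B$ is in force. Let $M_x^0$ be the same sum over the $k$ for which $x$ has no block in force. Put $\nu_B=\min\{1,K/b\}$ and $\bar\nu=\max_B\nu_B$.

**Lemma 6 (Block occupancy).** We have $\ell\bar\nu\le2K\eta^2$. With probability at least $1-\alpha/4$, all blocks and pairs satisfy $M_B/b\lesssim\nu_B$ and $M_x^0\lesssim b_{\min}$.

*Proof.* If every block has $b\ge\ell/\eta^2$, then $\ell\bar\nu\le K\eta^2$. Otherwise the first count in (2) is positive, so $\ell\le2n\eta^2$.

A pair is visited at most $2b$ times while $B$ is in force, and at most $b_{\min}$ times before its first block is complete. For indicators $I_k$ with conditional means $p_k$, the process $\exp\sum_k(p_k/2-I_k)$ is a supermartingale. Apply Markov's inequality at level $\alpha/(8UK)$ to each of the at most $2UK$ sums, and add $1$ for the unplayed policy $\pi_K$. Since $\log(8UK/\alpha)\lesssim b_{\min}\le b$, we obtain $M_B\lesssim b$ and $M_x^0\lesssim b_{\min}$. Finally, $M_B\le K$ always holds. ∎

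The function $W_k$ depends on earlier-stage data through the times at which blocks were completed. There may be far more pairs than episodes, but few blocks can be completed online.

**Lemma 7 (Few schedules).** Put $\zeta_B'=\max_{k\le K}\zeta_B(W_k,\theta_0)$. With probability at least $1-\alpha/4$,

$$
\sum_B(\zeta_B'-2L)_+\lesssim n\eta^2L^2+\ell .
$$

*Proof.* The *schedule* is the set of $(x,k)$ such that a block of $x$ is completed in episode $k$. Stage $h$ receives at most $n$ online samples, so at most $nr_h^2$ of its blocks with $b\ge r_h^{-2}$ are completed online. By (2), it has at most $4nr_h^2L$ smaller blocks. Every possible schedule therefore has at most $5n\eta^2L$ elements. The number of such schedules is at most

$$
(1+UK)^{5n\eta^2L}\le e^{5n\eta^2L^2}.
$$

Fix one schedule and compute $V_1,\dots,V_K$ from it and the pre-drawn blocks. On $\mathcal S_{h+1}$, these functions depend only on blocks at stages after $h$. Conditionally on those blocks, the variables $\zeta_B'$ at stage $h$ are independent. By Lemma 3*b*,

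$$
\mathbb P(\zeta_B'>2L+t)\le Ke^{-2L-t}\le\frac{e^{-t}}{UK}.
$$

Hence the conditional mean of $\exp(\frac12(\zeta_B'-2L)_+)$ is at most $1+1/(UK)$. Integrating stage by stage gives

$$
\mathbb E\exp\Big(\tfrac12\sum_B(\zeta_B'-2L)_+\Big)\le e .
$$

Markov's inequality and a union bound over schedules finish the proof. ∎

### B.2 Main result on sequential accuracy

**Theorem 4 (Sequential minimax accuracy).** Fix $H$, $n$, $\alpha$ and arbitrary prefill counts.

*a.* **Upper bound.** There is a learner whose output satisfies $V^\star(s_1)-V^{\hat\pi}(s_1)\lesssim\bar\varrho+\bar\varrho^{\,2}L^2$ with probability at least $1-\alpha$.

*b.* **Pooled lower bound.** $\varepsilon^\star_{\rm seq}\gtrsim\min\{1,\varrho_\alpha(\mathcal X)\}$.

*c.* **Stagewise lower bound.** $\varepsilon^\star_{\rm seq}\gtrsim\min\big\{1,\big(\sum_h\varrho_{1/4}(\mathcal X_h)^2\big)^{1/2}\big\}$.

Both lower bounds use at most two states per stage and returns in $[0,1]$.

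**Proof of part *a*.** If $\eta L>c_0$, any output suffices. Otherwise run Algorithm 1 and work on the events of Lemmas 4, 6 and 7.

**Step 1: splitting the error.** Known pairs have $e_k\le0$. Pairs without a block have $e_k\le1$. By (2), their total contribution to $\sum_kE_k$ is

$$
\sum_xM_x^0\lesssim b_{\min}\,n\eta^2/\ell\lesssim K\eta^2L . \tag{5}
$$

Suppose block $B$, of size $b$, is in force at $x$. Use $Z_{V_k}=Z_{V^\star}+W_k(S')$ and $\theta\le\theta_0$. For every $\theta\in\Theta$,

$$
e_k(x)\le\underbrace{5\theta\sigma_x^2+\frac{g_b(\theta)+\zeta_B(Z_{V^\star},\theta)}{\theta b}}_{A_B(\theta)}
+\frac18\operatorname{Var}_xW_k+\frac{\zeta_B'}{\theta_0b}. \tag{6}
$$

**Step 2: choosing $\theta$.** Call $x\in\mathcal X_h$ *light* if $m_x<\max\{\ell/\eta^2,r_h^{-2}\}$. Put $\omega(x)=\ell$ if $m_x<\ell/\eta^2$ and $\omega(x)=1$ otherwise. Every block of $x$ has $\omega_b\le\omega(x)$. By (2),

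$$
\sum_{x\text{ light}}\omega(x)\le4n\eta^2 .
$$

For each block at $x\in\mathcal X_h$, choose deterministic numbers $\theta_B$, $t_B$ and $a_B$ using the first rule that applies.

1. If $b\ge\max\{\ell/\eta^2,r_h^{-2}\}$, take $\theta_B=\eta$, $t_B=br_h^2$ and $a_B=0$.
2. If $\eta^2\sigma_x^2b>\omega(x)$, take $\theta_B=\eta$, $t_B=\eta^2\sigma_x^2b$ and $a_B=0$.
3. Otherwise take the largest $\theta_B\in\Theta$ with $\theta_B^2\sigma_x^2b\le\omega(x)$. Set $t_B=0$ and $a_B=23(\omega(x)+\log(\theta_B/\eta))$.

Only light pairs have blocks of types 2 and 3. Write $\zeta_B=\zeta_B(Z_{V^\star},\theta_B)$. In all three cases,

$$
A_B(\theta_B)\le24\eta\sigma_x^2+\frac{19r_h^2}\eta+\frac{a_B+(\zeta_B-t_B)_+}{\theta_Bb}. \tag{7}
$$

Each trajectory visits one pair per stage. By Lemma 3*a* and $\sum_hr_h^2\le\eta^2$, the first two terms of (7) contribute at most $91K\eta$ to $\sum_BM_BA_B(\theta_B)$.

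Consider the type-3 blocks of one pair. If $\theta_B$ is not the largest element of $\Theta$, then $\omega(x)/4<\theta_B^2\sigma_x^2b\le\omega(x)$. Each such value of $\theta_B$ is therefore used at most twice. The largest element exceeds $\theta_0/2$ and is used at most $2L$ times. Consequently,

$$
\sum_B\frac{a_B}{\theta_B}\lesssim\sum_{x\text{ light}}\omega(x)\Big(\frac1\eta+L\log\frac1\eta\Big)\lesssim K\eta+K\eta^2L^2 , \tag{8}
$$

where we used $L\log(1/\eta)\lesssim L^2+1/\eta$.

**Step 3: the random part of (7).** Put $w_B=\nu_B\eta/\theta_B\le\bar\nu$. We claim that

$$
\sum_Bw_Be^{-t_B}\lesssim K\eta^2 .
$$

For type-1 blocks, $t_B\ge\max\{1,m_xr_h^2\}$, and $t_B$ doubles from one block to the next. By (2), their sum at stage $h$ is at most

$$
\min\{1,Kr_h^2\}\cdot2\sum_{x\in\mathcal X_h}e^{-m_xr_h^2}\le2\min\{1,Kr_h^2\}(1+Kr_h^2)\le4Kr_h^2 .
$$

Type-2 blocks contribute $O(1)$ per light pair, since $t_B>1$ doubles. Type-3 blocks contribute $O(1+\eta L)=O(1)$ per light pair. This proves the claim.

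The variables $\zeta_B$ are independent, because $V^\star$ and $\theta_B$ are deterministic. Lemma 3*b* gives

$$
\mathbb E\exp\Big(\frac{w_B(\zeta_B-t_B)_+}{2\bar\nu}\Big)\le1+\frac{w_Be^{-t_B}}{\bar\nu}.
$$

Hence, with probability at least $1-\alpha/4$,

$$
\sum_Bw_B(\zeta_B-t_B)_+\le2\sum_Bw_Be^{-t_B}+2\bar\nu\log(4/\alpha)\lesssim K\eta^2 .
$$

Combining this with (7), (8) and $M_B/b\lesssim\nu_B$ yields

$$
\sum_BM_BA_B(\theta_B)\lesssim K\eta+K\eta^2L^2 . \tag{9}
$$

**Step 4: the last term of (6).** At stage $h$, blocks with $b\ge r_h^{-2}$ contribute at most $Kr_h^2$ to $\sum_BM_B/b$. There are at most $4nr_h^2L$ other blocks, and each contributes $O(1)$. Thus $\sum_BM_B/b\lesssim K\eta^2L$. Lemmas 6 and 7 now give

$$
\sum_B\frac{M_B\zeta_B'}b\lesssim L\sum_B\frac{M_B}b+\bar\nu\,(n\eta^2L^2+\ell)\lesssim K\eta^2L^2 . \tag{10}
$$

**Step 5: closing the bound.** Sum (6) against $d_k$ and over $k$. Using (5), (9), (10) and Lemma 5,

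$$
\sum_kE_k\le\frac12\sum_kE_k+\frac{KD_0}4+O(K\eta+K\eta^2L^2).
$$

Since $D_0\lesssim\eta$ and $G_k\le E_k+D_0$, the mixture has suboptimality $K^{-1}\sum_kG_k\lesssim\eta+\eta^2L^2$. The four failure probabilities sum to at most $\alpha$.

**Proof of part *b*.** Each stage has a live state $s_h$, whose modes are the elements of $\mathcal X_h$ and one known anchor. From stage 2 onward there is also a dead state, which pays zero and stays dead.

A mode $x\in\mathcal X_h$ pays a Bernoulli$(\mu_x)$ reward and leads to the dead state. For $h<H$, the anchor pays zero and leads to $s_{h+1}$. At stage $H$, the anchor pays a Bernoulli$(1/2)$ reward. Each episode thus samples at most one unknown pair. Every policy or mixture induces a distribution on $\mathcal X\cup\{0\}$, where $0$ denotes the all-anchor path.

Let $\varepsilon\le1/12$ be attainable, and put $\delta=3\varepsilon$. In the base instance, all $\mu_x=1/2-\delta$. Alternative $x$ raises $\mu_x$ to $1/2+\delta$. In each instance, an $\varepsilon$-optimal policy gives the best option weight at least $2/3$, and so identifies the instance. Lemma 2 with $\kappa=99\varepsilon^2$ gives $\Phi_\alpha(\mathcal X;\sqrt{40\kappa})\le1+40\kappa n$. Therefore $\varrho_\alpha(\mathcal X)\le63\varepsilon$.

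**Proof of part *c*.** Use the same states and modes, with different laws. Put

$$
t_h=\min\{1,\varrho_{1/4}(\mathcal X_h)\},\qquad T^2=\sum_ht_h^2,\qquad p_h=\frac{t_h^2}{4T^2},\qquad\delta=\frac{\min\{1,T\}}{11}.
$$

With probability $p_h$, a mode $x$ at $s_h$ pays a Bernoulli$(\mu_x)$ reward and leads to the dead state. Otherwise it pays zero and leads to $s_{h+1}$.

Stage $h$ has a hidden label $i_h\in\mathcal X_h\cup\{0\}$, where $0$ denotes the anchor. The anchor has $\mu=1/2$. Each $x\in\mathcal X_h$ has $\mu_x=1/2+\delta$ if $x=i_h$, and $\mu_x=1/2-\delta$ otherwise. By (1), the two possible outcome laws have relative entropies at most

$$
\kappa_h:=11\delta^2p_h\le t_h^2/44 .
$$

Fix a stage with $\mathcal X_h\ne\emptyset$. Suppose a rule using the prefill and at most $n$ adaptive draws identified every value of $i_h$ with error at most $1/3$. Lemma 2 would give

$$
\Phi_{1/4}(\mathcal X_h;\sqrt{40\kappa_h})\le\tfrac43\Phi_{1/3}(\mathcal X_h;\sqrt{40\kappa_h})\le\tfrac43\big(\tfrac13+13\kappa_hn\big)\le1+40\kappa_hn .
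$$

This contradicts $40\kappa_h<\varrho_{1/4}(\mathcal X_h)^2$. There are finitely many labels and finitely many deterministic rules. The minimax theorem for finite games therefore supplies a prior on $i_h$ under which every rule errs with probability at least $1/3$.

Draw the labels independently from these priors. Given the output of a sequential learner, let $\hat i_h$ be the mode it plays with probability above $1/2$, conditionally on reaching $s_h$. If there is no such mode, set $\hat i_h=0$. A one-stage rule can simulate all other stages, so $\mathbb P(\hat i_h\ne i_h)\ge1/3$.

The probability of leaving the live states at stage $h$ is $w_h=p_h\prod_{i<h}(1-p_i)$, whatever the policy. Since $\sum_hp_h=1/4$, we have $\sum_hw_h\ge3/16$. The loss is additive over stages, and is at least

$$
\frac\delta2\sum_hw_h\mathbf 1\{\hat i_h\ne i_h\}.
$$

Let $F\in[0,1]$ be the $w$-weighted fraction of wrong labels. Then $\mathbb EF\ge1/3$, which implies $\mathbb P(F>1/10)\ge7/27>\alpha$. Hence, for some fixed choice of labels, the loss exceeds $3\delta/320$ with probability greater than $\alpha$. This proves part *c*. ∎

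Parts *a*, *b* and *c* together give Theorem 2.

### B.3 Regime consequences

**Corollary 1 (Uniform prefill).** Suppose every stage has $u$ unknown pairs with $m$ prefill samples each, and $m+n>0$. Then

$$
\bar\varrho^{\,2}\asymp\frac{H\log\!\big(2+\frac{um}{m+n}\big)}{m+n/u}+\frac{\ell}{m+n/(Hu)} .
$$

*Proof.* We first show that a set of $u$ such pairs has

$$
\varrho_\alpha^2\asymp\frac{\ell+\log\big(1+\frac{um}{m+n}\big)}{m+n/u}. \tag{11}
$$

For $m=0$ this follows directly from the definition. Otherwise put $t=m\varrho_\alpha^2$ and $a=n/m$, so that $u\log(1+e^{\ell-t})=1+at$.

If $t<\ell/4$, the calculation in Lemma 1 gives $at\ge3u\ell/16$. Hence $t\gtrsim\ell\min\{1,u/a\}$ in all cases. Also $ue^{-t}\le1+at\le(1+a)e^t$, so $t\ge\frac12\log\frac u{1+a}$.

In the other direction, $at\le2u\ell$, and $t\ge1$ implies $t\le\ell+\log\frac u{1+a}$. Treating $a\ge u$ and $a<u$ separately gives (11).

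Apply (11) to each stage with failure probability $1/4$, and to all $Hu$ pairs with failure probability $\alpha$. The extra logarithmic term in the pooled radius is absorbed by the stage terms. To see this, put $y=um/(m+n)$. Use $\log(1+Hy)\le H\log(1+y)$ when $n\le um$, and $\log(1+Hy)\le Hy$ when $n>um$. ∎

### B.4 Interpretation and novelty

**Restriction to anchors.** Apply Theorem 4*a* to the MDP whose only modes are the anchors. Its loss in the full MDP is the anchor support bias plus $O(\bar\varrho+\bar\varrho^{\,2}L^2)$, where the radius counts only unknown anchor pairs. The comparison that Qi et al. make between $C$ and $N-C$ thus becomes a comparison between two prefill radii.

**Borrowed ideas.**

- The one-decision hard instances are those of Qi et al., which follow Mannor and Tsitsiklis (2004).
- Truncating the draws of one arm in a lower bound is related to Simchowitz et al. (2017).
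- Shortlisting by Markov's inequality is standard in elimination methods (Even-Dar et al., 2006; Agarwal et al., 2017).
- Total-variance bounds follow Azar et al. (2017), and monotone variance-aware indices follow Zhang et al. (2021).
- Shrinking the confidence logarithm is due to Audibert and Bubeck (2009). Zamir et al. (2026) brought this to MDPs, with occupancy-weighted control of underestimation.
- Lemma 7 adapts the profile argument of Zhang et al. (2025).

**What is new.** The contributions are the radius, its composition across stages, and the matching bounds for arbitrary counts. In the sequential upper bound, a well-prefilled pair is charged only its misestimation probability $e^{-m_xr_h^2}$. The schedule count then depends on the number of blocks that can be completed online, and on the total number of pairs only through a logarithm. The argument also works directly at confidence $1-\alpha$. Boosting by independent repetitions would require splitting the prefill and would multiply the stagewise term by $\ell$.
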